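# How Much Human Review Does a Guardrail Need? Minimax Rates for Safeguarded Algorithmic Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms often safeguard a black-box algorithm by clipping its output to a floor and a cap. A good guardrail can improve the algorithm, but the analyst does not know which guardrail is good, and she can set only a few decisions by hand. We determine what it costs to match the best guardrail in hindsight over $T$ periods when at most $B$ of them can be reviewed. Losses are convex, only the implemented decision is evaluated, and the algorithm and the market are otherwise arbitrary. For a single decision, the minimax regret is $\min\{T^{3/5},T^{3/4}B^{-1/4}\}$ up to logarithmic factors. For $d$ joint decisions, we obtain matching bounds at every budget for the worst-case menu of guardrails. The regret falls from $T^{(d+2)/(d+4)}$ without review, to $T^{(d+1)/(d+3)}$ when half of the periods are reviewed, to $\sqrt T$ under full review. Random spot checks attain these rates, and targeted review cannot improve them. We also show that deciding whether some guardrail adds value $\theta$ takes about $\theta^{-(d+4)/2}$ periods, whatever the budget.

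## 1. Introduction

Consider a retail chain that buys pricing software from a vendor. The software recommends a price every hour, and the chain's analyst cannot see how that price is produced. She has two controls. She can enter a minimum and a maximum price, which the software enforces automatically. She can also open a recommendation and set the price herself. The first control costs almost nothing, while the second takes time that she has only occasionally.

Chen, Hu and Li (2022) provide a theory of the first control. They show that a guardrail can improve an algorithm that overlooks competitors, fits the wrong model, or is trained on contaminated data. Their conditions, however, involve quantities that the analyst does not know, such as the optimal decision or the size of the contamination. They note that their characterization of the optimal bound does not tell her how to choose it. They also leave for future work the case in which she must commit to a simple rule before the recommendation is computed.

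We address both issues through one research question: *How much of the best guardrail's benefit can an analyst collect without knowing what is wrong with the algorithm, and how does the answer depend on the number of decisions she reviews?* We call the benefit she misses her regret. There are three main findings.

- **The trade-off between review and regret.** We determine the minimax regret, up to logarithmic factors, for every horizon $T$, budget $B$ and fixed dimension $d$. For a single decision, adjusting the guardrail alone gives regret $T^{3/5}$. Fewer than $T^{3/5}$ reviews do not improve this rate, and reviewing any fixed fraction of the periods gives $\sqrt T$. With two or more joint decisions, even reviewing 99% of the periods can leave the regret at $T^{(d+1)/(d+3)}$.
- **Random spot checks are optimal.** Our policy chooses the reviewed periods without looking at any data. The lower bounds allow the analyst to see each recommendation before deciding whether to review it.
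- **The benefit can be collected sooner than it can be verified.** For a single decision, full review brings the average loss within $\theta$ of the best guardrail after about $\theta^{-2}$ periods. Deciding whether any guardrail improves the algorithm by $\theta$ takes about $\theta^{-5/2}$ periods, with or without review.

The upper bounds hold in adaptive environments, so the analyst need not diagnose the algorithm's defect. The lower bounds already hold in i.i.d. environments.

## 2. Related Literature

This work is related to three streams of literature.

The first studies human-AI collaboration. The closest paper is Chen et al. (2022), from which we take the clipping mechanism and the measure of its benefit. Madras et al. (2018) and Gao et al. (2021) learn when to pass a task to a human. Corvelo Benz et al. (2026) bound the regret of learning threshold rules for AI-assisted binary decisions. Ye et al. (2026) allocate a budget of human labels across estimation tasks. In our model, the budget buys the freedom to depart from the guardrail, and every period yields the same kind of feedback.

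The second studies online learning with a budget of hints or queries (Bhaskara et al. 2021, Russo et al. 2024, Bacchiocchi et al. 2026). We borrow its idea that gains in randomly chosen periods can offset the cost of learning in the others. Those gains come from an oracle that reveals something about the current loss. A review reveals nothing about the loss before the decision is made.

The third studies bandits with continuous actions. For Lipschitz losses, the regret is of order $T^{(d+1)/(d+2)}$, including against a class of contextual policies (Kleinberg 2004, Krishnamurthy et al. 2020). For convex losses, it is of order $\sqrt T$ when any action may be played (Bubeck et al. 2015, Lattimore 2020, Bakhtiari et al. 2026). These convex results do not apply to the choice of a guardrail, because the loss is not convex in the floor and the cap. Our endpoint $B=T$ does follow from Lattimore (2020), and we claim no novelty for it. To our knowledge, the no-review rate and the trade-off between the two endpoints are new.

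Our proofs use several known tools. Proposition 2 adapts the information ratio of Russo and Van Roy (2016) and exploration by optimization (Lattimore and György 2021), in the form given by Foster et al. (2022). Bounding an information ratio by counting uninformative points follows Bakhtiari et al. (2025); see also Li (2026). Lemma 1 is an anisotropic version of the device of adding a normal vector to a boundary point (Dudley 1974, Bronshtein and Ivanov 1975).

## 3. An Analytical Framework for Learning a Guardrail under Limited Review

In each period $t=1,\dots,T$, where $T\ge2$, a firm implements a decision $x_t\in\mathcal X=[0,1]^d$ and incurs the expected loss $l_t(x_t)$. The analyst does not know $l_t$. Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

**Assumption 1.** *Each $l_t$ belongs to the class $\mathcal F$ of convex functions $l:\mathcal X\to[0,1]$ with $|l(x)-l(x')|\le\|x-x'\|_\infty$.*

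After rescaling, the assumption covers prediction with squared error and multiproduct pricing with a concave, Lipschitz profit function.

**Algorithmic decision.** The algorithm outputs a recommendation $a_t\in\mathcal X$, which comes with a covariate $w_t$. We make no assumption on how either is generated.

**Human knowledge.** A guardrail $\pi$ consists of a floor $\underline x_\pi(w)$ and a cap $\bar x_\pi(w)\ge\underline x_\pi(w)$, both in $\mathcal X$. It produces the safeguarded decision
$$x_t^\pi=\min\{\max\{a_t,\underline x_\pi(w_t)\},\bar x_\pi(w_t)\},$$
with the operations taken coordinatewise. The analyst's knowledge is a menu $\Pi$ of plausible guardrails, such as price matching with various offsets. We write $\Pi_{\rm const}$ for the menu of all guardrails that do not depend on $w$. It includes the trivial guardrail, which leaves $a_t$ unchanged.

**Human review.** Each period proceeds as follows.

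1. The analyst installs $\pi_t\in\Pi$, possibly at random. Simultaneously, the environment chooses $(w_t,a_t,l_t)$, which may depend on all earlier periods.
2. Having seen $(w_t,a_t)$, the analyst may review the period and choose any $x_t\in\mathcal X$. Otherwise $x_t=x_t^{\pi_t}$. She may review at most $B\in\{0,\dots,T\}$ periods.
3. She observes $y_t\in[0,1]$, whose conditional mean given everything before it is $l_t(x_t)$.

Her regret is
$$R=\mathbb E\Big[\sum_{t=1}^T l_t(x_t)-\inf_{\pi\in\Pi}\sum_{t=1}^T l_t(x_t^\pi)\Big].$$
Her expected benefit over the raw algorithm thus equals that of the best guardrail in hindsight, less $R$. As usual, the benchmark takes the realized recommendations and loss functions as given.

Define
$$
\Phi_d(T,B)=
\begin{cases}
\min\Big\{T^{\frac{d+2}{d+4}},\ \big(T^{d+2}/B\big)^{\frac1{d+3}}\Big\}, & 0\le B\le T/2,\\[2mm]
(T-B)^{\frac{d+1}{d+3}}+\sqrt T, & T/2<B\le T,
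\end{cases}
$$
where the second entry of the minimum is infinite at $B=0$. Our main result shows that $\Phi_d$ is the minimax rate.

**Theorem 1 (Regret under limited review).** *Suppose Assumption 1 holds.*

*(i) For every menu of $N\ge2$ guardrails, there is a policy that, in every environment, satisfies*
$$R\le C\,\Phi_d(T,B)\,(\log 2T)^{3/2}\sqrt{\log N}.$$
*For $\Pi_{\rm const}$, there is a policy with $R\le C\,\Phi_d(T,B)(\log 2T)^2$. These policies choose the reviewed periods independently of the data.*

*(ii) There is a menu of at most $T$ constant guardrails for which every policy has $R\ge c\,\Phi_d(T,B)$ in some i.i.d. environment. If $d=1$ or $B\le T^{(d+2)/(d+4)}$, the same lower bound holds for $\Pi_{\rm const}$.*

The rates at three levels of review are as follows, with logarithmic factors omitted.

| Review budget | $d=1$ | $d=2$ | General $d$ |
|---|---|---|---|
| None | $T^{3/5}$ | $T^{2/3}$ | $T^{(d+2)/(d+4)}$ |
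| A fixed fraction in $(0,1)$ | $T^{1/2}$ | $T^{3/5}$ | $T^{(d+1)/(d+3)}$ |
| Every period | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ |

For the scalar decisions studied by Chen et al. (2022), the theorem reduces to one formula.

**Corollary 1 (A single decision).** *For $d=1$ and every $B$, the minimax regret against the best constant floor and cap is $\min\{T^{3/5},T^{3/4}B^{-1/4}\}$, up to a factor $O((\log 2T)^2)$.*

The size of the menu enters Theorem 1(i) only through $\log N$. The analyst therefore loses little by listing every rule she considers plausible, even if most of them are wrong.

## 4. Three Questions on the Value of Human Review

We explain Theorem 1 and its consequences by answering three questions. All proofs are in the appendix.

- Section 4.1 asks why spot checks reduce the cost of learning.
- Section 4.2 asks why no policy does better.
- Section 4.3 asks whether review helps to find out if human knowledge adds value.

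### 4.1. Why Spot Checks Help

The policy keeps weights $p_\pi$ on the menu and installs a guardrail drawn from them. Its performance depends on what the outcome of one guardrail reveals about the others.

To quantify this, consider one period. A *configuration* consists of a probability vector $p$ on a finite menu, decisions $x_\pi\in\mathcal X$, and functions $f,f_\pi\in\mathcal F$. One can read $f$ as the anticipated loss and $f_\pi$ as the loss anticipated if $\pi$ is the best guardrail. Let $\mu_p$ be the law of $x_\pi$ when $\pi\sim p$. For a probability measure $\mu$ on $\mathcal X$, write
$$f(\mu)=\int f\,d\mu,\qquad D(\mu)=\sum_\pi p_\pi\int(f-f_\pi)^2\,d\mu .$$

We call $(\rho,\varepsilon,\Gamma)$ *attainable* if every configuration admits a probability measure $\nu$ on $\mathcal X$ such that $\mu=(1-\rho)\mu_p+\rho\nu$ satisfies
$$f(\mu)-\sum_\pi p_\pi f_\pi(x_\pi)\le\varepsilon+\sqrt{\Gamma D(\mu)}.\tag{1}$$
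Here $\rho$ is the review probability and $\nu$ is the law of the reviewed decision. Inequality (1) says that a large regret must come with informative feedback.

The key step is a count of points in convex position in a thin slab.

**Lemma 1.** *Let $0<\tau\le h\le1$. Suppose that each of $z_1,\dots,z_m\in\mathcal X\times[0,h]$ is at $\ell_\infty$-distance more than $\tau$ from the convex hull of the others. Then*
$$m\le M(\tau,h):=C\,h^{1/2}\tau^{-d/2}\log(2/\tau).$$

The count limits how many guardrails can be better than anticipated without this showing at another guardrail's decision.

**Lemma 2.** *Let $\tau=\delta/(4(d+2))$, with $0<\tau\le h\le1$. Suppose $f,f_1,\dots,f_m\in\mathcal F$ and $x_1,\dots,x_m\in\mathcal X$ satisfy*
$$f(x_i)-\min f\le h,\qquad f(x_i)-f_i(x_i)\ge\delta\qquad\text{for all }i.$$
*Then, for all but at most $M(\tau,h)$ indices $i$, there is $k\ne i$ with $|f(x_k)-f_i(x_k)|\ge\tau$.*

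Review makes the slab thin. If a guardrail's anticipated loss is $h$ above the minimum, reviewing with probability $\rho$ saves $\rho h$. This saving pays for any undetected advantage smaller than $\rho h$. An advantage of size $\varepsilon$ therefore matters only at heights $h\le\varepsilon/\rho$.

**Proposition 1 (One-period trade-off).** *For $0\le\rho\le1/2$ and $0<\varepsilon<1$, the triple $(\rho,\varepsilon,\Gamma)$ is attainable with*
$$\Gamma=C\,\varepsilon^{-(d-1)/2}\max\{\varepsilon,\rho\}^{-1/2}\log^3(2/\varepsilon).$$

The next result turns this inequality into a policy. The guardrail must be installed before the recommendation is known, so the policy samples directly from its weights. It optimizes only the reviewed decision and the update of the weights.

**Proposition 2 (From one period to many).** *If $(\rho,\varepsilon,\Gamma)$ is attainable and $\Gamma\ge1$, then some policy that reviews each period independently with probability $\rho$ has*
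$$R\le\varepsilon T+7\sqrt{\Gamma T\log N}.$$
*This remains true if $\mathcal F$ is replaced throughout by the class of all 1-Lipschitz functions from $\mathcal X$ to $[0,1]$.*

Balancing the two terms gives Theorem 1(i) for $B\le T/2$.

### 4.2. Why No Policy Does Better

When the loss function is fixed, the benefit of a cap is unimodal in the cap (Chen et al. 2022, Corollary 1). One might hope to find the best cap by following the slope of this curve. When the loss varies with the recommendation, there may be no slope to follow.

**Example 1 (A flat benefit curve).** Let $d=1$. With probability $1/2$, the recommendation is $1$ and the loss is $(1-x)^2/2$. Otherwise, the recommendation is uniform on $[0,1]$ and the loss is $x$. Every cap $u$ has expected loss
$$\tfrac12\cdot\tfrac12(1-u)^2+\tfrac12\big(u-\tfrac12u^2\big)=\tfrac14 .$$

The quadratic in this example can be lowered by $\varepsilon$ near any point, within a window of width about $\sqrt\varepsilon$, and remain convex. The analyst must then search about $\varepsilon^{-1/2}$ windows, each of which takes $\varepsilon^{-2}$ observations. Setting $\varepsilon^{-5/2}=T$ gives regret $\varepsilon T=T^{3/5}$. The following lemma supplies such local changes in every dimension.

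**Lemma 3.** *Let $F$ be convex and 1-Lipschitz on $\mathcal X$. Suppose $z_1,\dots,z_K\in\mathcal X$ satisfy*
$$F(z_i)+F(z_j)-2F\big(\tfrac{z_i+z_j}2\big)\ge2\varepsilon\qquad(i\ne j).\tag{2}$$
*Then there are convex 1-Lipschitz functions $F_j$ with $F-\varepsilon\le F_j\le F$ and $F_j(z_j)=F(z_j)-\varepsilon$, such that the sets $A_j=\{F_j\ne F\}$ are disjoint. If $F\ge0$ and $F(z_j)\ge\varepsilon$, then $F_j\ge0$.*

To prove Theorem 1(ii), we place the points $z_j$ so close to the minimum loss that $B$ reviews cannot pay for the search.

Chen et al. (2022) assume only that the loss is quasiconvex. Under that weaker assumption, the classical Lipschitz rate applies at every budget. Convexity is therefore what gives review its value.

**Proposition 3 (Quasiconvex losses).** *Replace convexity in Assumption 1 by quasiconvexity. For $\Pi_{\rm const}$ and every $B$, the minimax regret lies between $c\,T^{(d+1)/(d+2)}$ and $C\,T^{(d+1)/(d+2)}\sqrt{\log 2T}$.*

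### 4.3. Deciding Whether Human Knowledge Adds Value

A firm may want to know whether its algorithm needs a guardrail at all. In an i.i.d. environment, define
$$V=\mathbb E[l_t(a_t)]-\inf_{\pi\in\Pi_{\rm const}}\mathbb E[l_t(x_t^\pi)]\ge0 .$$
A *test* experiments for a fixed number of periods and then reports either $V=0$ or $V\ge\theta$. It must be correct with probability at least $2/3$ whenever one of the two holds.

**Theorem 2 (Cost of verification).** *Suppose Assumption 1 holds and $\theta>0$ is sufficiently small. There is a test that uses $C\theta^{-(d+4)/2}\log^{d+4}(2/\theta)$ periods and no review. Every test needs $c\,\theta^{-(d+4)/2}$ periods, even if it reviews all of them.*

Evaluating one given guardrail takes only about $\theta^{-2}$ periods. A pilot of that length can therefore reject a proposed guardrail, but in general it cannot establish that the algorithm needs none.

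## 5. Conclusion

An analyst can collect nearly the full benefit of the best guardrail without knowing why the algorithm fails. We have determined the rate at which she can do so for every review budget. Small budgets leave the rate unchanged, random spot checks are minimax optimal, and joint decisions can require far more review than a single decision.

Several questions remain. First, our policy is defined through a minimax problem in each period, and we make no claim about its computational cost. Second, for $d\ge2$ and intermediate budgets, the lower bound uses a specially chosen menu, so $\Pi_{\rm const}$ may admit a better rate there. Lastly, a different guardrail would change the data on which the algorithm is retrained. Competing with that counterfactual requires a model of the algorithm.

# Appendix

## A. Proofs in Section 4.1

**Proof of Lemma 1.** Assume $m\ge2$ and write $z_j=(x_j,r_j)$. By separation, there are nonzero vectors $v_j=(\xi_j,\zeta_j)\in\mathbb R^d\times\mathbb R$ with
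$$\langle v_j,z_j-z_k\rangle>\tau\|v_j\|_1\qquad(k\ne j).\tag{3}$$

If $\|\xi_j\|_1\le\tau|\zeta_j|$, then (3) gives $\zeta_j(r_j-r_k)>0$ for all $k\neq j$. So $r_j$ is the unique largest or smallest height, and there are at most two such indices.

For the other indices, rescale $v_j$ so that $\|\xi_j\|_\infty=1$. Then $|\zeta_j|<d/\tau$. Group these indices by three attributes: a coordinate $i$ with $|\xi_{j,i}|=1$, the sign of $\xi_{j,i}$, and the power of two $b$ with $b\le\max\{1,|\zeta_j|\}<2b$. There are at most $2d(1+\log_2(d/\tau))$ groups.

For distinct $j,k$ in one group, adding the two instances of (3) gives
$$\langle v_j-v_k,z_j-z_k\rangle>2\tau b .$$
Coordinate $i$ contributes nothing to this inner product, because $\xi_{j,i}=\xi_{k,i}$. Define
$$P_j=\Big(\big(x_{j,s}+\xi_{j,s}/b\big)_{s\ne i},\ \ r_j/\sqrt h+\sqrt h\,\zeta_j/b\Big)\in[-1,2]^{d-1}\times[-2\sqrt h,3\sqrt h].$$
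Applying $(\alpha+\beta)^2\ge4\alpha\beta$ in each coordinate yields
$$\|P_j-P_k\|_2^2\ge\frac4b\langle v_j-v_k,z_j-z_k\rangle>8\tau .$$
A cube of side $\sqrt{\tau/d}$ thus contains $P_j$ for at most one index of the group. Since $\tau\le h\le1$, the group has at most
$$\big(3\sqrt{d/\tau}+1\big)^{d-1}\big(5\sqrt{dh/\tau}+1\big)\le Ch^{1/2}\tau^{-d/2}$$
members. Summing over the groups completes the proof. ∎

**Proof of Lemma 2.** Let $E$ be the set of indices for which no such $k$ exists, and suppose $|E|>M(\tau,h)$. Apply Lemma 1 to the points $z_k=(x_k,f(x_k)-\min f)$, $k\in E$. Some $z_j$ is within $\tau$ of a convex combination $\sum_{k\in E\setminus\{j\}}\lambda_kz_k$. By Carathéodory's theorem in $\mathbb R^{d+1}$, we may take at most $d+2$ weights to be nonzero. Hence $\lambda_i\ge1/(d+2)$ for some $i\in E\setminus\{j\}$.

Convexity and Lipschitz continuity of $f_i$ give the first inequality below. Closeness in the last coordinate gives the second:
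$$f_i(x_j)\le\sum_k\lambda_kf_i(x_k)+\tau,\qquad f(x_j)\ge\sum_k\lambda_kf(x_k)-\tau .$$
Because $i\in E$, we have $f(x_k)-f_i(x_k)>-\tau$ for all $k\ne i$. Therefore
$$f(x_j)-f_i(x_j)\ge\sum_k\lambda_k\big(f(x_k)-f_i(x_k)\big)-2\tau\ge\frac{\delta}{d+2}-3\tau=\tau .$$
This contradicts $i\in E$. ∎

**Proof of Proposition 1.** Let $\nu$ be the point mass at a minimizer of $f$. Put
$$\Delta_\pi=f(x_\pi)-f_\pi(x_\pi),\qquad h_\pi=f(x_\pi)-\min f .$$
The left-hand side of (1) equals $\sum_\pi p_\pi(\Delta_\pi-\rho h_\pi)$. For $\delta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,1)$, let
$$S_\delta=\{\pi:\ \delta<\Delta_\pi\le2\delta,\ \rho h_\pi\le2\delta\}.$$
Every $\pi$ with $\Delta_\pi-\rho h_\pi>\varepsilon$ lies in some $S_\delta$, so
$$\sum_\pi p_\pi(\Delta_\pi-\rho h_\pi)\le\varepsilon+\sum_\delta2\delta\,p(S_\delta).\tag{4}$$

Fix $\delta$ with $p(S_\delta)>0$. Set $\tau=\delta/(4(d+2))$ and $h=\min\{1,2\delta/\rho\}$, with $h=1$ if $\rho=0$. Then $\tau\le h$, and
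$$M(\tau,h)\le C\delta^{-(d-1)/2}\max\{\delta,\rho\}^{-1/2}\log(2/\varepsilon).$$
Since $\delta\ge\varepsilon$, this is bounded by an integer $M\le C\varepsilon^{-(d-1)/2}\max\{\varepsilon,\rho\}^{-1/2}\log(2/\varepsilon)$.

Draw $\pi_1,\dots,\pi_{2M}$ independently from $p$ conditioned on $S_\delta$. Lemma 2 allows repeated points, so every realization satisfies
$$\sum_{i\ne k}\big(f(x_{\pi_k})-f_{\pi_i}(x_{\pi_k})\big)^2\ge M\tau^2 .$$
There are fewer than $4M^2$ terms, and each has expectation at most $D(\mu_p)/p(S_\delta)^2$. Thus $\tau\,p(S_\delta)\le2\sqrt{MD(\mu_p)}$.

The sum in (4) has at most $\log_2(2/\varepsilon)$ terms. Also, $D(\mu_p)\le2D(\mu)$ because $\rho\le1/2$. Substituting these bounds into (4) proves (1). ∎

**Proof of Proposition 2.** Replacing $y_t$ by a Bernoulli draw with mean $y_t$, we may assume that the feedback is binary. Write $\mathrm{Ber}_u$ for the Bernoulli mass function with mean $u$. Fix $\eta>0$ and put $\gamma=\varepsilon+5\eta\Gamma$.

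*Step one: a one-period game.* Fix strictly positive weights $p$ and decisions $(x_\pi)$. Let $o\in\Pi\cup\{\mathrm{rev}\}$ have the law $\kappa(\pi)=(1-\rho)p_\pi$, $\kappa(\mathrm{rev})=\rho$.

A *plan* $(z,q)$ specifies a reviewed decision $x_{\rm rev}=z\in\mathcal X$ and, for each $(o,y)$, a strictly positive probability vector $q(\cdot\mid o,y)$ on $\Pi$. For $(\pi,l)\in\Pi\times\mathcal F$, define
$$\Lambda(z,q;\pi,l)=\sum_o\kappa(o)l(x_o)-l(x_\pi)+\frac1\eta\Big(\sum_{o,y}\kappa(o)\,\mathrm{Ber}_{l(x_o)}(y)\,\frac{p_\pi}{q(\pi\mid o,y)}-1\Big).$$
We claim that every Borel probability measure on $\Pi\times\mathcal F$ admits a plan with $\mathbb E\Lambda<\gamma$.

Let $r$ be the marginal law of $\pi$. Let $f_\pi=\mathbb E[l\mid\pi]$, chosen arbitrarily in $\mathcal F$ if $r_\pi=0$, and let $f=\sum_\pi r_\pi f_\pi$. These functions belong to $\mathcal F$. For a given $z$, consider three laws of $(\pi,o,y)$:
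$$J=r_\pi\kappa(o)\mathrm{Ber}_{f_\pi(x_o)}(y),\qquad J'=p_\pi\kappa(o)\mathrm{Ber}_{f_\pi(x_o)}(y),\qquad Q=p_\pi\kappa(o)\mathrm{Ber}_{f(x_o)}(y).$$
Let $H(J,Q)=\|\sqrt J-\sqrt Q\|_2$ be the Hellinger distance, and abbreviate it by $H_z$. This distance dominates total variation and does not increase under marginalization. In particular, $H(J',J)=H(p,r)\le H_z$. With $\mu_z=(1-\rho)\mu_p+\rho\delta_z$, it follows that
$$\sum_\pi(p_\pi-r_\pi)f_\pi(x_\pi)\le H_z,\qquad D(\mu_z)\le H(J',Q)^2\le4H_z^2 .\tag{5}$$

Put $A(o,y)=\sum_\pi\sqrt{p_\pi J(\pi\mid o,y)}\le1$, and choose $q(\pi\mid o,y)$ proportional to $\sqrt{p_\pi J(\pi\mid o,y)}$. The laws $J$ and $Q$ have the same $(o,y)$-marginal, so
$$\mathbb E_J\frac{p_\pi}{q(\pi\mid o,y)}=\mathbb E_J[A^2]\le\mathbb E_J[A]=\sum\sqrt{JQ}=1-\frac{H_z^2}2 .$$
Mixing $q$ with a small uniform component makes it strictly positive at an arbitrarily small cost. Together with (5), this gives
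$$\inf_q\mathbb E\Lambda(z,q;\pi,l)\le f(\mu_z)-\sum_\pi p_\pi f_\pi(x_\pi)+H_z-\frac{H_z^2}{2\eta}.$$
Average the right-hand side over $z\sim\nu$, where $\nu$ is given by (1), and put $\bar H^2=\int H_z^2\,d\nu$. By (1), (5) and Jensen's inequality, the average is at most
$$\varepsilon+(2\sqrt\Gamma+1)\bar H-\frac{\bar H^2}{2\eta}\le\varepsilon+\frac92\eta\Gamma<\gamma .$$
This proves the claim.

*Step two: one mixture of plans for all losses.* The space $\Pi\times\mathcal F$ is compact by the Arzelà–Ascoli theorem, and each $\Lambda(z,q;\cdot)$ is continuous on it. The convex hull of these functions must meet the open convex set $\{g:\max g<\gamma\}$. Otherwise, the Hahn–Banach and Riesz theorems would give a probability measure contradicting the claim. Hence some finite mixture of plans has average $\Lambda$ below $\gamma$ at every $(\pi,l)$.

The same mixture works in a neighborhood of $(p,(x_\pi))$. Passing to a countable subcover, we may choose the mixture as a measurable function of $(p,(x_\pi))$.

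*Step three: the policy.* Let $p_1$ be uniform. In period $t$, the analyst does the following.

1. She installs $\pi_t\sim p_t$ and decides to review with probability $\rho$. She sets $o_t=\mathrm{rev}$ if she reviews and $o_t=\pi_t$ otherwise.
2. Independently, she draws a plan $(z,q)$ from the mixture for $(p_t,(x_t^\pi))$. If she reviews, she implements $z$.
3. She sets $p_{t+1}=q(\cdot\mid o_t,y_t)$.

Let $\mathbb E_t$ condition on the earlier periods and on $(w_t,a_t,l_t)$. Put $g_t(\pi)=\mathbb E_t[l_t(x_t)]-l_t(x_t^\pi)$. Step two gives
$$\mathbb E_t\frac{p_t(\pi)}{p_{t+1}(\pi)}\le1+\eta(\gamma-g_t(\pi))\le e^{\eta(\gamma-g_t(\pi))}.$$
Thus $\frac{p_1(\pi)}{p_{t+1}(\pi)}\exp\big(\eta\sum_{s\le t}(g_s(\pi)-\gamma)\big)$ is a nonnegative supermartingale that starts at one. Since $p_1(\pi)/p_{T+1}(\pi)\ge1/N$, we obtain
$$\mathbb E\exp\Big(\eta\sum_{t=1}^T(g_t(\pi)-\gamma)\Big)\le N .$$
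Summing over $\pi$ and applying Jensen's inequality yields
$$R=\mathbb E\max_\pi\sum_{t=1}^Tg_t(\pi)\le\gamma T+\frac{2\log N}\eta .$$
The choice $\eta=\sqrt{2\log N/(5\Gamma T)}$ gives the bound. We used only that $\mathcal F$ is a compact convex set of $[0,1]$-valued continuous functions, which proves the last assertion. ∎

**Proof of Theorem 1(i).** We first consider a finite menu.

*Case $B\le T/2$.* If $B<T^{(d+2)/(d+4)}$, take $\rho=0$ and $\varepsilon=T^{-2/(d+4)}$. Otherwise, take $\rho=B/(2T)$ and $\varepsilon=(BT)^{-1/(d+3)}$. In both cases $\varepsilon T=\Phi_d(T,B)$, and Proposition 1 gives $\Gamma T\le C(\varepsilon T)^2\log^3(2T)$. Proposition 2 yields the stated bound.

To respect the budget, stop reviewing once it is exhausted. This matters only when $\rho>0$, and then with probability at most $e^{-B/6}$ by the Chernoff bound. Since $B\ge T^{3/5}$ in that case, the regret increases by at most $2Te^{-B/6}\le C$.

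*Case $B=T$.* We use Theorem 3 of Lattimore (2020), which states the following.

> Let $\mathcal K\subset\mathbb R^d$ be a convex body containing a unit ball, and let $m=1/((T+1)\operatorname{diam}(\mathcal K)^2)$. Let $g$ and finitely many $g_\pi$ be functions from $\mathcal K$ to $[0,1]$ that are $T$-Lipschitz and $m$-strongly convex in the Euclidean norm. For any probability vector $p$, there is a probability measure $\nu$ on $\mathcal K$ with
> $$g(\nu)-\sum_\pi p_\pi\min g_\pi\le\frac1T+\Big(C_0\,d^4\log(Td/m)\sum_\pi p_\pi\int(g-g_\pi)^2d\nu\Big)^{1/2},$$
> where $C_0$ is a universal constant.

Take $\mathcal K=[-1,1]^d$, and transform each function of a configuration by
$$f\ \mapsto\ g(u)=\frac{T f((u+\mathbf 1)/2)+\|u\|_2^2/(4d)}{T+1}.$$
The transformed functions satisfy the hypotheses. The transformation changes each value by at most $1/T$ and does not increase the differences between functions. Hence $(1,3/T,C\log 2T)$ is attainable, and Proposition 2 gives $R\le C\sqrt{T\log(2T)\log N}$.

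*Case $T/2<B<T$.* Let $n=T-B$. Apply the first case to the first $2n$ periods with budget $n$. Then restart and review all remaining periods, for at most $n+(T-2n)=B$ reviews in total. The regret is at most the sum of the two regrets, and $\Phi_d(2n,n)\le2n^{(d+1)/(d+3)}$.

Finally, consider $\Pi_{\rm const}$. Round every floor and cap down to a multiple of $1/T$. This leaves at most $(T+1)^{2d}$ guardrails and moves each safeguarded decision by at most $1/T$. Using the rounded menu therefore adds at most one to the regret. ∎

## B. Proofs in Section 4.2

**Proof of Lemma 3.** Call $L$ admissible for $j$ if it is a 1-Lipschitz affine minorant of $F$ with $L(z_j)\le F(z_j)-\varepsilon$. Let $F_j$ be the supremum of these functions. It is convex, 1-Lipschitz and at most $F$.

At each $x\in\mathcal X$, the function $F$ has a 1-Lipschitz affine minorant $L_x$ with $L_x(x)=F(x)$. Since $L_x-\varepsilon$ is admissible, $F_j\ge F-\varepsilon$. In particular, $F_j(z_j)=F(z_j)-\varepsilon$.

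If $x\in A_j$, then $L_x$ is not admissible for $j$. So a point $x\in A_i\cap A_j$ would give
$$2F\big(\tfrac{z_i+z_j}2\big)\ge L_x(z_i)+L_x(z_j)>F(z_i)+F(z_j)-2\varepsilon,$$
contrary to (2). Under the final hypothesis of the lemma, the zero function is admissible. ∎

The lower bounds use a standard change of measure. All environments below are i.i.d., with no covariate and with Bernoulli feedback. The loss function is determined by the recommendation.

**Lemma 4.** *Let environments $0,1,\dots,K$ have the same law of recommendations and losses $l^j(x;a)\in[1/4,3/4]$. Suppose that, for disjoint sets $A_j$ and a function $\phi:\mathcal X\to[0,1]$,*
$$\big(l^0(x;a)-l^j(x;a)\big)^2\le\varepsilon^2\phi(x)\,\mathbb I(x\in A_j).$$
*Fix a policy and an integer $n\ge1$. Let $\sigma$ be the first period $t$ with $\sum_{s\le t}\phi(x_s)\ge n$, or $T$ if there is none. Let $U_j=\sum_{t\le\sigma}\phi(x_t)\mathbb I(x_t\in A_j)$. If*
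$$K\ge\max\{32,\ 6000\,\varepsilon^2n\},\tag{6}$$
*then there is $j\ge1$ such that $\mathbb E_jU_j\le n/8$ and the observed histories up to $\sigma$ in environments $0$ and $j$ are within $1/32$ in total variation.*

**Proof.** Since $\sum_jU_j\le n+1\le2n$, some $j$ has $\mathbb E_0U_j\le2n/K$. Bernoulli laws with means $u,u'\in[1/4,3/4]$ have relative entropy at most $\frac{16}3(u-u')^2$. By the chain rule, the relative entropy between the stopped histories is at most
$$\frac{16}3\varepsilon^2\,\mathbb E_0U_j\le\frac{32}{18000}.$$
Pinsker's inequality bounds their total variation by $1/32$. Hence $\mathbb E_jU_j\le2n/K+2n/32\le n/8$. ∎

**Proof of Theorem 1(ii).**

*Step one: the bound $\sqrt T$.* Let $a=\mathbf 1$, and let the menu contain the caps $\mathbf 0$ and $\mathbf 1$, each with floor $\mathbf 0$. Consider the two losses $\frac12\pm\varepsilon(x_1-\frac12)$, where $x_1$ is the first coordinate and $\varepsilon=1/(4\sqrt T)$.

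The relative entropy between the two histories is at most $\frac{16}3\varepsilon^2T=\frac13$, so their total variation is below $1/2$. The two regrets sum to
$$\varepsilon\Big(T+\mathbb E_+\sum_tx_{t,1}-\mathbb E_-\sum_tx_{t,1}\Big)\ge\frac{\varepsilon T}2 .$$
One of them is at least $\sqrt T/16$, for every $B$. This also settles all bounded $T$, so we assume below that $T$ is large.

*Step two: a common argument.* Let $\varepsilon\le1/4$, and consider a base environment with losses in $[1/2,3/4]$. With probability $1/2$, the recommendation is $\mathbf 1$ and the loss is $\frac12+F(x)$. Suppose the menu contains guardrails $\pi^1,\dots,\pi^K$ whose caps $z_1,\dots,z_K$ satisfy (2). Suppose also that:

- (a) every guardrail in the menu has mean loss at least $v$, with equality for each $\pi^j$;
- (b) at every recommendation, each guardrail in the menu has loss within $h$ of the minimum over $\mathcal X$.

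Environment $j$ replaces $F$ by the function $F_j$ of Lemma 3. In that environment, $\pi^j$ has mean loss $v-\varepsilon/2$.

The installed guardrail is independent of the current recommendation. By (a) and (b), in any of these environments, the policy's decisions therefore have expected total base loss at least $vT-hB$. Moreover, $l^j\ge l^0-\varepsilon\,\mathbb I(x\in A_j)$.

Apply Lemma 4 with $\phi=1$ and $n=T$. If (6) holds and $hB\le\varepsilon T/8$, then in some environment $j$,
$$R\ge\frac{\varepsilon T}2-hB-\varepsilon\,\mathbb E_jU_j\ge\frac{\varepsilon T}4 .\tag{7}$$

*Step three: a construction for $\Pi_{\rm const}$.* Let $h\le1$ and $F(x)=h\|\mathbf 1-x\|_2^2/(8d)$. With the remaining probability $1/2$, let $a$ be uniform on $\mathcal X$ and let the loss be $\frac12+h\sum_ix_i/(4d)$.

A uniform variable on $[0,1]$ clipped to $[\alpha,\beta]$ has mean $\beta-\beta^2/2+\alpha^2/2$. The guardrail $(\underline x,\bar x)$ therefore has mean loss
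$$\frac12+\frac h{16d}\sum_{i=1}^d(1+\underline x_i^2).$$
Thus (a) holds for any guardrails with floor $\mathbf 0$. Condition (b) holds because each loss varies by at most $h$.

The left-hand side of (2) equals $h\|z_i-z_j\|_2^2/(16d)$. A grid of caps with spacing $\sqrt{32d\varepsilon/h}$ gives
$$K\ge\big(h/(32d\varepsilon)\big)^{d/2}.\tag{8}$$

If $B\le T^{(d+2)/(d+4)}$, take $\varepsilon=c_1T^{-2/(d+4)}$ and $h=c_1/8$. Then $hB\le\varepsilon T/8$ and $K\ge(256d)^{-d/2}T^{d/(d+4)}$. For small $c_1$ and large $T$, condition (6) holds, and (7) gives $R\ge cT^{(d+2)/(d+4)}$.

*Step four: a construction in a thin slab.* Write $x=(x_1,x')$ with $x'\in[0,1]^{d-1}$. For $32\varepsilon\le h\le1/4$, define
$$G(x)=x_1-\frac12+\frac{\|x'\|_2^2}{8d},\qquad
\psi(g)=\begin{cases}0,&g\le0,\\ g^2/(2h),&0\le g\le h,\\ g-h/2,&g\ge h.\end{cases}$$
The function $F=\psi(G)/4$ is convex and 1-Lipschitz, with values in $[0,1/4]$.

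Choose the caps $z$ so that $z'$ ranges over a grid with spacing $\sqrt{512d\varepsilon}$ and $G(z)$ ranges over a grid in $[h/2,h]$ with spacing $\sqrt{32h\varepsilon}$. Their first coordinates lie in $[3/8,3/4]$, and their number satisfies
$$K\ge c\,h^{1/2}\varepsilon^{-d/2}.\tag{9}$$

To check (2), take two caps with $G$-values $g_i,g_j$. Put $\bar g=(g_i+g_j)/2$ and $s=\|z_i'-z_j'\|_2^2/(32d)$. At their midpoint, $G=\bar g-s$. Since $\bar g\in[h/2,h]$, four times the left-hand side of (2) equals
$$\frac{(g_i-g_j)^2}{4h}+2\big(\psi(\bar g)-\psi(\bar g-s)\big)\ \ge\ \frac{(g_i-g_j)^2}{4h}+\frac12\min\{s,h/2\}\ \ge\ 8\varepsilon .$$

With the remaining probability $1/2$, let $a=\mathbf 0$ and let the loss be $\frac12+x_1/4$. Give $\pi^j$ the cap $z_j$ and the floor $(h/2-4F(z_j),0,\dots,0)$. Because $0\le F(z_j)\le h/8$, this floor lies in $\mathcal X$ and below the cap. For the menu $\{\pi^j\}$, condition (a) holds with $v=\frac12+\frac h{16}$. Condition (b) holds because each guardrail is within $h/8$ of the minimum at both recommendations.

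*Step five: budgets $B\le c_0T$.* For small constants $c_0,c_1$, take
$$\varepsilon=c_1\Phi_d(T,B)/T,\qquad h=\min\{1/4,\ \varepsilon T/(8B)\}.$$
Then $hB\le\varepsilon T/8$ and $h/\varepsilon\ge\min\{1/(4c_1),1/(8c_0)\}$. For small $c_0$ and $c_1$, this gives $h\ge32\varepsilon$ and, by (9), $K\ge32$. Also,
$$\frac K{\varepsilon^2T}\ge c\min\Big\{\frac{\varepsilon^{-(d+4)/2}}T,\ \frac{\varepsilon^{-(d+3)/2}}{\sqrt{BT}}\Big\}\ge\frac c{c_1^2}.$$
So (6) holds when $c_1$ is small, and (7) gives $R\ge c\,\Phi_d(T,B)$. When $d=1$, the bounds (8) and (9) have the same order, so the argument also applies to $\Pi_{\rm const}$.

*Step six: budgets $B>c_0T$.* Let $n=T-B$. In this range,
$$\Phi_d(T,B)\le C\big(n^{(d+1)/(d+3)}+\sqrt T\big).$$
Step one suffices if $d=1$ or $n=0$, so assume $d\ge2$ and $n\ge1$.

Let the recommendation always be $\mathbf 1$, and let the base loss be $\frac12+F$, where now $F=\max\{G,0\}/4$. Take $\varepsilon=c_1n^{-2/(d+3)}\le1/16$. The menu consists of the caps $z$ with $G(z)=4\varepsilon$ and $z'$ on a grid with spacing $\sqrt{128d\varepsilon}$, all with floor $\mathbf 0$.

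We have $F=\varepsilon$ at each cap and $F=0$ at the midpoint of any two, so (2) holds. There are $K\ge(128d\varepsilon)^{-(d-1)/2}$ caps, so (6) holds for small $c_1$. Lemma 3 gives functions $F_j\ge0$ with $F_j(z_j)=0$.

Put $\phi=\min\{1,F/\varepsilon\}$. Then $0\le F-F_j\le\varepsilon\phi$, so Lemma 4 applies. Outside $A_j$, we have $F_j=F\ge\varepsilon\phi$. At least $n$ periods are unreviewed, and each of them has $\phi(x_t)=1$. Hence $\sum_{t\le\sigma}\phi(x_t)\ge n$, and for some $j$,
$$R=\mathbb E_j\sum_{t=1}^TF_j(x_t)\ge\varepsilon\,(n-\mathbb E_jU_j)\ge\frac78\varepsilon n=c\,n^{(d+1)/(d+3)} .$$
Taking the larger of this bound and that of step one gives the claim.

In steps five and six, we need to keep only $\lceil\max\{32,6000\varepsilon^2n\}\rceil$ guardrails, with $n=T$ in step five. This number is at most $T$ when $T$ is large and $c_1$ is small. ∎

**Proof of Proposition 3.** For the upper bound, use the class of all 1-Lipschitz functions in Proposition 2. Partition $\mathcal X$ into $K\le(2/\varepsilon)^d$ cubes of side at most $\varepsilon$. If $x_\pi$ and $x_{\pi'}$ lie in the same cube $S$, then
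$$f(x_\pi)-f_\pi(x_\pi)\le2\varepsilon+|f(x_{\pi'})-f_\pi(x_{\pi'})| .$$
Multiply by $p_\pi p_{\pi'}/\mu_p(S)$, sum over such pairs in cubes of positive mass, and apply the Cauchy–Schwarz inequality. This shows that $(0,2\varepsilon,K)$ is attainable. Taking $\varepsilon=T^{-1/(d+2)}$ and rounding the menu as before gives the upper bound.

For the lower bound, let $a=\mathbf 1$ and $l^0=1/2$. Let
$$l^j(x)=\tfrac12-\max\{\varepsilon-\|x-z_j\|_\infty,0\},$$
where the $z_j$ form a grid with spacing $2\varepsilon$. These losses are quasiconvex, and $K\ge(2\varepsilon)^{-d}$. With $\varepsilon=c_1T^{-1/(d+2)}$ for small $c_1$, Lemma 4 applies with $\phi=1$ and $n=T$. It gives $R\ge\varepsilon(T-\mathbb E_jU_j)\ge7\varepsilon T/8$, whatever the budget. ∎

## C. Proofs in Section 4.3

**Proof of Theorem 2.** For the upper bound, run the policy of Theorem 1(i) for $\Pi_{\rm const}$ with $B=0$ and horizon
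$$T=\big\lceil C\theta^{-(d+4)/2}\log^{d+4}(2/\theta)\big\rceil .$$
For large $C$, its regret is at most $\theta T/40$. Then install the trivial guardrail for $T$ more periods. Report $V\ge\theta$ if the average feedback in the second phase exceeds that in the first by more than $\theta/2$, and report $V=0$ otherwise.

Let $m_t$ be the mean loss of the guardrail installed in period $t$, and let $m^*$ be the infimum over the menu. Then $m_t\ge m^*$ and $\mathbb E\sum_{t\le T}(m_t-m^*)\le R$. By Markov's inequality, the average of $m_t$ over the first phase lies in $[m^*,m^*+\theta/4]$ with probability at least $0.9$.

By the Azuma–Hoeffding inequality, with probability at least $0.9$, the average feedback in each phase is within $\theta/10$ of the corresponding average of $m_t$. When both events occur, the difference between the phases is at most $\theta/5$ if $V=0$ and at least $0.55\,\theta$ if $V\ge\theta$. The test is thus correct with probability at least $0.8$.

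For the lower bound, use the construction in step three of the proof of Theorem 1(ii), with $h=1$ and $\varepsilon=2\theta$. The trivial guardrail is optimal in the base environment, so $V=0$ there.

At most one set $A_j$ contains $\mathbf 1$; discard it. In each remaining environment, the raw algorithm's mean loss is unchanged, while that of $\pi^j$ falls by $\varepsilon/2$. Hence $V\ge\theta$ in all of them. By (8), there are at least $c\,\theta^{-d/2}$ such environments when $\theta$ is small.

Suppose a test uses $T\le c'\theta^{-(d+4)/2}$ periods, where $c'$ is small enough. Then (6) holds with $n=T$. By Lemma 4 with $\phi=1$, the history in one of these environments is within $1/32$ in total variation of the history in the base environment. The two error probabilities therefore sum to at least $31/32$, so one of them exceeds $1/3$. ∎
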